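# A Short Proof of Regret Transfer Bounds for Multi-Label Classification from Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning from noisy labels is usually done by minimizing a surrogate loss on the noisy data, so one needs a bound that converts noisy surrogate regret into clean target regret. Zhang and Agarwal proved such bounds for three multi-label algorithms. Their main theorem covers every low-rank loss under invertible class-conditional noise. We give a short, self-contained proof of this theorem: the excess clean error of the learned classifier is at most the rate at which the surrogate error decreases along one explicit line of score functions, and Taylor's theorem bounds this rate. The proof uses no class probability functions, strong properness, pointwise minimization or Jensen's inequality. It also gives the other two theorems, and the versions of all three for estimated noise, with the original constants.

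## 1 Introduction

In multi-label classification, each instance carries a set of tags, and the tags seen in training are often corrupted. Zhang and Agarwal [13] designed three algorithms that correct for this: NCPLUG for Hamming loss, NCEFP for the $F_1$-measure, and NCOC for any low-rank loss. For each one, they bounded the clean regret by a multiple of the square root of the noisy surrogate regret. We call the bound for NCOC (Theorem 3, both there and here) the main theorem.

The usual proofs of such bounds work one instance at a time. They bound the conditional target regret by the distance between estimated and true conditional statistics, bound this distance by the conditional surrogate regret, and then integrate. We show that none of these intermediate quantities is needed.

The paper makes three contributions (see also Table 1).

**1. A short proof of the main theorem.** It consists of the inequality that defines the output classifier, unbiasedness of the noise correction, and one Taylor expansion. No outside lemma is used.

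**2. One argument for all three algorithms.** The three separate proofs in [13] become one, including the case of estimated noise.

**3. Sharper constants.** As a by-product, we remove a factor from the NCOC and NCEFP bounds. For Hamming loss and the $F_1$-measure on the full label space, this factor is the number of tags.

| Step | Zhang and Agarwal [13] | Blondel et al. [4] (clean labels) | This work |
|---|---|---|---|
| Bound conditional target regret by an estimation error | needed | needed | not needed |
| Use the curvature of the surrogate | two cited strong properness lemmas | cited gradient norm inequality | Taylor's theorem on one line |
| Identify the optimal errors by pointwise minimization | needed | needed | not needed |
| Integrate using Jensen's inequality | needed | needed | not needed |

Table 1: Steps in proofs of square-root regret transfer bounds.

**Related work.** The closest arguments, and the ideas we borrow, are as follows.

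• **Proofs through strong properness or strong convexity.** The analysis in [13] extends that of output coding for clean labels [10, 15]. It imports quadratic lower bounds for the binary and multiclass logistic losses from [1, 14]. Nowak-Vila, Bach and Rudi [8] and Blondel [3] give general versions based on strongly convex potentials.

• **Proofs through smoothness.** The closest earlier proof we know is that of Blondel et al. [4]. They replace strong convexity with the inequality $\|\nabla F\|^2\le 2M(F-\inf F)$ for $M$-smooth $F$, a form of the self-bounding property used in [11]. They apply it to the conditional surrogate risk, so the other steps of Table 1 remain. We apply the same principle once, to a function of one real variable.

• **Residual correlations.** Gopalan et al. [5] control the loss of a plug-in decision through correlations between its residuals and loss differences. Błasiok et al. [2] control such correlations by the decrease in a proper loss under an additive update of the logits. Our Lemma A combines vector forms of these two ideas. Our contribution is the observation that this combination proves all the bounds of [13].

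• **Unbiased noise correction.** Inverting the noise matrix to obtain unbiased estimates is standard [7, 9, 12].

**Organization.** Section 2 fixes the setting, and Section 3 explains the idea. Section 4 puts the algorithms in a common form. Section 5 states the bounds, Section 6 sharpens them, and Section 7 concludes. Proofs are in the Appendix, beginning with the main theorem in Appendix A.1.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf e_y$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. The matrix $\mathbf A$ has columns $\mathbf a_y$ and induced norms $\|\mathbf A\|_p$. Derivatives of a surrogate loss are taken in its score argument. All classifiers and score functions are measurable, and ties are broken by a fixed rule.

## 2 Preliminaries and background

**Noisy labels.** There are $s$ tags, and the label space is $\mathcal Y\subseteq\{0,1\}^s$. A clean example $(X,Y)$ has distribution $D$ on $\mathcal X\times\mathcal Y$. Its noisy version $(X,\widetilde Y)$ has distribution $\widetilde D$.

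**Class-conditional noise (CCN).** Here $\mathbf P(\widetilde Y=y'\mid X,Y=y)=c_{y,y'}$ for a row-stochastic matrix $\mathbf C$. Equivalently,
$$\mathbf E[\mathbf e_{\widetilde Y}\mid X,Y]=\mathbf C^\top\mathbf e_Y. \tag{1}$$
When $\mathbf C$ is invertible, we put $\mathbf G=(\mathbf C^\top)^{-1}$.

**Independent flipping noise (IFN).** In this special case, each tag $j$ independently changes from 0 to 1 with probability $c^{(j)}_{0,1}$, and from 1 to 0 with probability $c^{(j)}_{1,0}$. We put $d_j=1-c^{(j)}_{0,1}-c^{(j)}_{1,0}$. Under IFN we take $\mathcal Y=\{0,1\}^s$. This loses nothing, since allowing more predictions can only increase the regret of a given classifier.

**Low-rank losses.** The cost of predicting $z$ when the clean label is $y$ is
$$\ell_{y,z}=\langle\mathbf a_y,\mathbf b_z\rangle+t_z,$$
where $\mathbf A\in[0,1]^{r\times|\mathcal Y|}$, $\mathbf B\in\mathbb R^{r\times|\mathcal Y|}$ and $\mathbf t\in\mathbb R^{|\mathcal Y|}$. Let $\rho=\max_z\|\mathbf b_z\|_2$. We assume $\rho>0$, since otherwise rule (4) below minimizes $t_z$ and has zero regret. Two examples from [13] are:

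- **Hamming loss:** $\mathbf a_y=y$, $\ b_{j,z}=(1-2z_j)/s$, and $t_z=\|z\|_1/s$.
- **$F_1$ loss:** $t_z=1$, and the coordinates are indexed by $0$ and by pairs $jk\in[s]^2$, with
$$a_{0,y}=\mathbb 1(y=0),\quad a_{jk,y}=y_j\mathbb 1(\|y\|_1=k),\quad b_{0,z}=-\mathbb 1(z=0),\quad b_{jk,z}=\frac{-2z_j}{k+\|z\|_1}.$$

**Errors and regrets.** For a classifier $\mathbf h:\mathcal X\to\mathcal Y$, a score function $\mathbf f:\mathcal X\to\mathbb R^r$ and a surrogate $\psi:\mathcal Y\times\mathbb R^r\to\mathbb R_+$, let
$$\mathrm{er}^{\mathbf L}_D[\mathbf h]=\mathbf E\,\ell_{Y,\mathbf h(X)},\qquad \mathrm{er}^\psi_{\widetilde D}[\mathbf f]=\mathbf E\,\psi(\widetilde Y,\mathbf f(X)).$$
Subtracting the infimum over all classifiers gives $\mathrm{regret}^{\mathbf L}_D[\mathbf h]$. Subtracting the infimum over all score functions gives $\mathrm{regret}^\psi_{\widetilde D}[\mathbf f]$.

## 3 Key ideas and intuition

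**A better classifier gives a descent direction.** Let $\widehat{\mathbf h}$ be the classifier obtained from scores $\widehat{\mathbf f}$, and suppose another classifier $\mathbf h$ has clean error smaller by $\varepsilon$. Move the scores in the suitably scaled direction
$$\mathbf v(x)=\mathbf b_{\widehat{\mathbf h}(x)}-\mathbf b_{\mathbf h(x)}.$$
The gradient of a logistic loss is the prediction minus the target, and as a result the surrogate error starts to fall at rate at least $\varepsilon$. If its second derivative along this line is at most $\kappa$, a step of size $\varepsilon/\kappa$ lowers it by at least $\varepsilon^2/(2\kappa)$. No step can lower it by more than the surrogate regret. Hence $\varepsilon^2\le 2\kappa\,\mathrm{regret}^\psi_{\widetilde D}[\widehat{\mathbf f}]$.

## 4 Algorithms

Each algorithm of [13] is specified by weight vectors $\mathbf a'_y$, a function $\Phi$, a diagonal matrix $\boldsymbol\Lambda$ and a shift $\boldsymbol\beta$. It learns scores $\widehat{\mathbf f}$ using a nonnegatively weighted sum of logistic losses, which expands to
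$$\psi(y,\mathbf u)=\Phi(\mathbf u)-\langle\mathbf a'_y,\mathbf u\rangle. \tag{2}$$
For instance, $a\ln(1+e^{-u})+(1-a)\ln(1+e^u)=\ln(1+e^u)-au$. The fitted probabilities are the entries of $\nabla\Phi(\widehat{\mathbf f}(x))$.

One affine map turns the weights into noise-corrected codes and the fitted probabilities into estimated statistics:
$$\widehat{\mathbf a}_y=\boldsymbol\Lambda\mathbf a'_y+\boldsymbol\beta,\qquad \widehat{\mathbf q}(x)=\boldsymbol\Lambda\nabla\Phi(\widehat{\mathbf f}(x))+\boldsymbol\beta. \tag{3}$$
The output classifier is
$$\widehat{\mathbf h}(x)\in\operatorname*{argmin}_{z\in\mathcal Y}\ \langle\widehat{\mathbf q}(x),\mathbf b_z\rangle+t_z. \tag{4}$$

Below, hats on $\mathbf C$, $\mathbf G$, $c$ and $d$ mark the noise parameters supplied to the algorithm. They equal the true parameters when the noise is known.

### 4.1 Hamming loss under IFN: NCPLUG

Here
$$\mathbf a'_y=y,\qquad \Phi(\mathbf u)=\sum_{j=1}^s\ln(1+e^{u_j}),\qquad \boldsymbol\Lambda=\mathrm{diag}(1/\widehat d_j),\qquad \beta_j=-\widehat c^{(j)}_{0,1}/\widehat d_j.$$
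Rule (4) amounts to thresholding each $\widehat q_j(x)$ at $1/2$.

### 4.2 $F_1$-measure under CCN: NCEFP

Put $\widehat{\mathbf a}_y=\mathbf A\widehat{\mathbf G}\mathbf e_y$. Let $\beta$ and $\beta+\alpha$ be the smallest and largest entries of $\mathbf A\widehat{\mathbf G}$. The algorithm divides by $\alpha$, so it presupposes $\alpha>0$. Take $\boldsymbol\beta=\beta\mathbf 1$ and
$$\Phi(\mathbf u)=\ln(1+e^{u_0})+\sum_{j=1}^s\ln\Big(1+\sum_{k=1}^se^{u_{jk}}\Big),\qquad \boldsymbol\Lambda=\alpha\,\mathrm{diag}(1,s,\dots,s).$$
The weights $\mathbf a'_y$ are then determined by (3).

### 4.3 General low-rank losses under CCN: NCOC

Define $\widehat{\mathbf a}_y$, $\alpha$ and $\boldsymbol\beta$ as in Section 4.2, and take
$$\Phi(\mathbf u)=\sum_{j=1}^r\ln(1+e^{u_j}),\qquad \boldsymbol\Lambda=\alpha\mathbf I.$$
Again (3) determines the weights.

## 5 Regret transfer bounds and consistency

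The following are Theorems 1–3 of [13], for known noise. They hold for every distribution $D$ and every score function $\widehat{\mathbf f}$, and therefore for every training sample. Throughout, we write
$$R=\mathrm{regret}^\psi_{\widetilde D}[\widehat{\mathbf f}].$$

**Theorem 1 (NCPLUG).** *For Hamming loss under IFN with all $d_j>0$,*
$$\mathrm{regret}^{\mathbf L}_D[\widehat{\mathbf h}]\le\frac1{\sqrt s}\,\max_j\frac1{d_j}\,\sqrt{2R}.$$

**Theorem 2 (NCEFP).** *For the $F_1$ loss under CCN with invertible $\mathbf C$,*
$$\mathrm{regret}^{\mathbf L}_D[\widehat{\mathbf h}]\le4s\rho\,\|\mathbf A\|_1\|\mathbf G\|_1\sqrt{2R}.$$

**Theorem 3 (NCOC; main theorem).** *For any low-rank loss under CCN with invertible $\mathbf C$,*
$$\mathrm{regret}^{\mathbf L}_D[\widehat{\mathbf h}]\le2\rho\,\|\mathbf A\|_1\|\mathbf G\|_1\sqrt{2R}.$$

In particular, each algorithm is Bayes consistent whenever $R\to0$ in probability as the sample grows. Appendix A proves the more general statements for estimated noise, which are Theorems 4, 6 and 8 of [13].

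## 6 Sharper constants

Bounding $\alpha$ and the curvature more carefully gives the following result. It is not needed for Theorems 1–3.

**Proposition 4.** *Suppose $\mathbf C$ is known and invertible.*

*(a) NCOC satisfies $\mathrm{regret}^{\mathbf L}_D[\widehat{\mathbf h}]\le\rho\|\mathbf G\|_1\sqrt{2R}$. The right side cannot be multiplied by an absolute constant less than 1.*

*(b) NCEFP satisfies $\mathrm{regret}^{\mathbf L}_D[\widehat{\mathbf h}]\le s\|\mathbf G\|_1\sqrt R$.*

For the Hamming and $F_1$ losses on $\{0,1\}^s$ we have $\|\mathbf A\|_1=s$, and for the latter $\rho\ge1$. In these cases (a) improves Theorem 3 by a factor of $2s$, and (b) improves Theorem 2 by a factor of at least $4\sqrt2\,s$.

## 7 Conclusion

All the regret transfer bounds of [13] follow by comparing the learned scores with one perturbation of them, built from a competing classifier. The argument relies on the fitted probabilities being $\nabla\Phi$, as they are in all three algorithms. It does not directly cover strongly proper losses with other link functions, which [15] allows for clean labels.

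# Appendix

## A Supplement to Section 5

The function $\widehat{\mathbf f}$ is fixed, and expectations are over a fresh draw of $(X,Y,\widetilde Y)$. We assume $\mathrm{er}^\psi_{\widetilde D}[\widehat{\mathbf f}]<\infty$, since otherwise $R=\infty$ and there is nothing to prove. Each primed theorem reduces to its unprimed version when the supplied noise parameters are the true ones.

### A.1 Proof of Theorem 3

**Theorem 3′ (Estimated noise; Theorem 8 of [13]).** *In the setting of Theorem 3, NCOC run with any invertible $\widehat{\mathbf C}$ satisfies*
$$\mathrm{regret}^{\mathbf L}_D[\widehat{\mathbf h}]\le2\rho\Big(\|\mathbf A\|_2\|\mathbf G-\widehat{\mathbf G}\|_2+\|\mathbf A\|_1\|\widehat{\mathbf G}\|_1\sqrt{2R}\Big).$$

The following lemma applies to all three algorithms.

**Lemma A.** *Let $\kappa>0$ satisfy $\mathbf w^\top\nabla^2\Phi(\mathbf u)\mathbf w\le\kappa$ for all $\mathbf u$ and all $\mathbf w=\boldsymbol\Lambda(\mathbf b_z-\mathbf b_{z'})$ with $z,z'\in\mathcal Y$. For any classifier $\mathbf h$, put $\mathbf v(x)=\mathbf b_{\widehat{\mathbf h}(x)}-\mathbf b_{\mathbf h(x)}$. Then*
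$$\mathrm{er}^{\mathbf L}_D[\widehat{\mathbf h}]-\mathrm{er}^{\mathbf L}_D[\mathbf h]\le\delta+\sqrt{2\kappa R},\qquad\text{where }\ \delta=\mathbf E\langle\mathbf a_Y-\widehat{\mathbf a}_{\widetilde Y},\mathbf v(X)\rangle.$$

*Proof.* Rule (4) gives $t_{\widehat{\mathbf h}(x)}-t_{\mathbf h(x)}\le-\langle\widehat{\mathbf q}(x),\mathbf v(x)\rangle$. Hence
$$\mathrm{er}^{\mathbf L}_D[\widehat{\mathbf h}]-\mathrm{er}^{\mathbf L}_D[\mathbf h]\le\mathbf E\langle\mathbf a_Y-\widehat{\mathbf q}(X),\mathbf v(X)\rangle=\delta+g,$$
where, by (2) and (3),
$$g=\mathbf E\langle\widehat{\mathbf a}_{\widetilde Y}-\widehat{\mathbf q}(X),\mathbf v(X)\rangle=-\mathbf E\langle\nabla\psi(\widetilde Y,\widehat{\mathbf f}(X)),\boldsymbol\Lambda\mathbf v(X)\rangle.$$
These integrands are all bounded.

Now apply Taylor's theorem to $\lambda\mapsto\psi(y,\widehat{\mathbf f}(x)+\lambda\boldsymbol\Lambda\mathbf v(x))$, whose second derivative is at most $\kappa$, and take expectations. For every real $\lambda$,
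$$R\ \ge\ \mathrm{er}^\psi_{\widetilde D}[\widehat{\mathbf f}]-\mathrm{er}^\psi_{\widetilde D}[\widehat{\mathbf f}+\lambda\boldsymbol\Lambda\mathbf v]\ \ge\ \lambda g-\kappa\lambda^2/2.$$
Taking $\lambda=g/\kappa$ gives $g^2\le2\kappa R$. ∎

*Proof of Theorem 3′.* The Hessian of $\Phi$ is diagonal, with entries $e^{u_j}/(1+e^{u_j})^2\le1/4$. Since $\|\mathbf b_z-\mathbf b_{z'}\|_2\le2\rho$, Lemma A applies with $\sqrt\kappa=\alpha\rho$. As $\alpha$ is a difference of two entries of $\mathbf A\widehat{\mathbf G}$,
$$\alpha\le2\|\mathbf A\|_1\|\widehat{\mathbf G}\|_1. \tag{5}$$
By (1), $\mathbf E[\mathbf A\mathbf G\mathbf e_{\widetilde Y}\mid X,Y]=\mathbf a_Y$. Therefore
$$\delta=\mathbf E\langle\mathbf A(\mathbf G-\widehat{\mathbf G})\mathbf e_{\widetilde Y},\mathbf v(X)\rangle\le2\rho\,\|\mathbf A\|_2\|\mathbf G-\widehat{\mathbf G}\|_2. \tag{6}$$
Insert (5) and (6) into Lemma A and take the supremum over $\mathbf h$. ∎

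### A.2 Proof of Theorem 2

**Theorem 2′ (Estimated noise; Theorem 6 of [13]).** *In the setting of Theorem 2, NCEFP run with any invertible $\widehat{\mathbf C}$ satisfies*
$$\mathrm{regret}^{\mathbf L}_D[\widehat{\mathbf h}]\le2\rho\Big(\|\mathbf A\|_2\|\mathbf G-\widehat{\mathbf G}\|_2+2s\|\mathbf A\|_1\|\widehat{\mathbf G}\|_1\sqrt{2R}\Big).$$

*Proof.* The Hessian of $\Phi$ is block diagonal. Each block is $\mathrm{diag}(\mathbf p)-\mathbf p\mathbf p^\top$, where $\mathbf p$ is the corresponding block of $\nabla\Phi$. The entries of $\mathbf p$ lie in $[0,1]$, so $\nabla^2\Phi\preceq\mathbf I$. Since $\|\boldsymbol\Lambda\|_2=s\alpha$, Lemma A applies with $\sqrt\kappa=2s\alpha\rho$. Bounds (5) and (6) hold unchanged, and we conclude as before. ∎

### A.3 Proof of Theorem 1

**Theorem 1′ (Estimated noise; Theorem 4 of [13]).** *In the setting of Theorem 1, NCPLUG run with any rates for which all $\widehat d_j>0$ satisfies*
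$$\mathrm{regret}^{\mathbf L}_D[\widehat{\mathbf h}]\le\frac1{\sqrt s}\,\max_j\frac1{\widehat d_j}\,\sqrt{2R}+\frac2s\sum_{j=1}^s\frac{|\widehat d_j-d_j|+|m_j|}{d_j\widehat d_j},$$
*where $m_j=c^{(j)}_{0,1}(1-\widehat c^{(j)}_{1,0})-\widehat c^{(j)}_{0,1}(1-c^{(j)}_{1,0})$.*

*Proof.* Here $\nabla^2\Phi\preceq\mathbf I/4$ and $|b_{j,z}-b_{j,z'}|\le2/s$. So Lemma A applies with $\kappa=s^{-1}\max_j\widehat d_j^{-2}$. Since $\mathbf E[\widetilde Y_j\mid X,Y]=c^{(j)}_{0,1}+d_jY_j$,
$$\delta=\sum_j\mathbf E\bigg[\bigg(\frac{\widetilde Y_j-c^{(j)}_{0,1}}{d_j}-\frac{\widetilde Y_j-\widehat c^{(j)}_{0,1}}{\widehat d_j}\bigg)v_j(X)\bigg]=\sum_j\mathbf E\bigg[\frac{\widetilde Y_j(\widehat d_j-d_j)-m_j}{d_j\widehat d_j}\,v_j(X)\bigg].$$
Now use $\widetilde Y_j\in\{0,1\}$ and $|v_j|\le2/s$, and take the supremum over $\mathbf h$. ∎

## B Supplement to Section 6

*Proof of Proposition 4.* The noise is known, so $\delta=0$ by the equality in (6).

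We first improve (5). Because $\mathbf C$ is row-stochastic, each column of $\mathbf G$ sums to 1. The positive entries of a column therefore sum to at most $(1+\|\mathbf G\|_1)/2$, and its negative entries sum to at least $(1-\|\mathbf G\|_1)/2$. Since $\mathbf A$ has entries in $[0,1]$, every entry of $\mathbf A\mathbf G$ lies between these two numbers. Thus
$$\alpha\le\|\mathbf G\|_1. \tag{7}$$

(a) Lemma A with $\sqrt\kappa=\alpha\rho$, together with (7), gives the bound.

For sharpness, take one instance, one tag, Hamming loss, and symmetric flipping probability $c<1/2$. Then $\rho=1$, $\|\mathbf G\|_1=1/(1-2c)$ and $a'_y=y$. Let $\mathbf P(Y=1)=1/2-\varepsilon$. Every positive score yields the prediction 1, whose regret is $2\varepsilon$. As the score decreases to 0,
$$R\ \to\ \ln2-H\big(\tfrac12-(1-2c)\varepsilon\big)=2(1-2c)^2\varepsilon^2+O(\varepsilon^4),$$
where $H$ is the binary entropy. The bound thus tends to $2\varepsilon(1+O(\varepsilon^2))$. Letting $\varepsilon\to0$ proves the claim.

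(b) Fix $z,z'$, and put $n=\|z\|_1$, $n'=\|z'\|_1$, $\mathbf v=\mathbf b_z-\mathbf b_{z'}$ and $\mathbf w=\boldsymbol\Lambda\mathbf v$. For fixed $j$, the sequence $k\mapsto v_{jk}$ is one of
$$0,\qquad\frac{-2}{k+n},\qquad\frac2{k+n'},\qquad\frac{2(n-n')}{(k+n)(k+n')}.$$
In each case, every $v_{jk}$ lies between $0$ and $v_{j1}$.

Let $\mathbf p=\nabla\Phi(\mathbf u)$. Block $j$ contributes $\sum_kp_{jk}w_{jk}^2-(\sum_kp_{jk}w_{jk})^2$ to $\mathbf w^\top\nabla^2\Phi(\mathbf u)\mathbf w$. This is the variance of a variable with values in $\{0,w_{j1},\dots,w_{js}\}$. As in the standard proof of Hoeffding's lemma [6], the variance is at most the mean squared distance to the midpoint $w_{j1}/2$, and hence at most $w_{j1}^2/4$. Coordinate 0 contributes at most $w_0^2/4$.

All entries of $\mathbf B$ are nonpositive, and every column satisfies
$$b_{0,z}^2+\sum_jb_{j1,z}^2=\mathbb 1(n=0)+\frac{4n}{(1+n)^2}\le1.$$
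Hence $v_0^2+\sum_jv_{j1}^2\le2$, and Lemma A applies with $\kappa=s^2\alpha^2/2$. Together with (7), this proves (b). ∎
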